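# The Exact Condition on Bounded Resolvent Parameters in a Self-Adaptive Proximal Algorithm for Split Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suantai, Kesornprom and Cholamjiak proved that a proximal algorithm with a self-adaptive stepsize converges weakly to a solution of a consistent split variational inclusion when the resolvent parameters satisfy $\liminf\beta_n>0$. We determine how far this hypothesis can be weakened for bounded sequences. Their theorem remains true, for all problems and all admissible choices of the other parameters, if and only if $\liminf(\beta_n+\dots+\beta_{n+L-1})>0$ for some $L$. In particular, it is false for every sequence $\beta_n\to0$, however slow, so the Brézis–Lions condition $\sum\beta_n^2=\infty$ is not sufficient. The counterexample works for all admissible relaxation parameters and all safeguards $\theta_n=O(\beta_n^2n^{-3})$, including $\theta_n=0$. For $\beta_n=n^{-b}$ with $0<b\le1/4$, the self-adaptive algorithm can therefore fail to converge weakly, although the algorithm with a fixed stepsize always does converge weakly. The same condition is exact for the anchored algorithm when all admissible anchoring sequences are allowed.

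**Keywords:** split variational inclusion problem; proximal algorithm; self-adaptive stepsize; resolvent parameters; counterexample

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is bounded and linear, and $B_1$, $B_2$ are maximal monotone operators on $H_1$, $H_2$. We write $J^B_\beta=(I+\beta B)^{-1}$ for $\beta>0$. The split variational inclusion problem (SVIP) [1,2] asks for $x^*\in H_1$ with

$$0\in B_1(x^*)\quad\text{and}\quad 0\in B_2(Ax^*).$$

Its solution set $\Omega$ is always assumed to be nonempty.

For a single operator, Rockafellar [3] proved weak convergence of the proximal point method when $\liminf\beta_n>0$. In 1978, Brézis and Lions [4] showed that the parameters may tend to zero.

**Theorem 1** ([4])**.** *Let $B$ be a maximal monotone operator with a zero. If $\sum\beta_n^2=\infty$, then the sequence $x_{n+1}=J^B_{\beta_n}x_n$ converges weakly to a zero of $B$.*

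For the SVIP, given $x_n$, $\beta_n>0$ and a stepsize $\gamma_n\ge0$, put

$$r_n=(I-J^{B_2}_{\beta_n})Ax_n,\qquad \bar x_n=J^{B_1}_{\beta_n}(x_n-\gamma_nA^*r_n). \tag{1}$$

Byrne et al. [2] proved weak convergence of $x_{n+1}=\bar x_n$ for constant $\beta_n$ and constant $\gamma_n\in(0,2/\|A\|^2)$. Chuang [5] studied related methods under the hypothesis $\liminf\beta_n>0$. In 2019, Suantai, Kesornprom and Cholamjiak [6] adapted the stepsize of López et al. [7] and took

$$\gamma_n=\frac{\rho_n}{2}\cdot\frac{\|r_n\|^2}{\|A^*r_n\|^2+\theta_n}. \tag{2}$$

We set $\gamma_n=0$ when $r_n=0$, so that $\theta_n=0$ may also be used. We always assume that $0<\rho_n<4$ and $\inf_n\rho_n(4-\rho_n)>0$. We call $\{\rho_n\},\{\theta_n\}$ *admissible* if, in addition, $0<\theta_n<1$ and $\theta_n\to0$.

**Algorithm 1** ([6], Algorithm 2)**.** From $x_1\in H_1$, compute $x_{n+1}=\bar x_n$ using (1) and (2).

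**Algorithm 2** ([6], Algorithm 3)**.** From $x_1,u\in H_1$, compute $x_{n+1}=\alpha_nu+(1-\alpha_n)\bar x_n$ using (1) and (2).

The sequence $\{\alpha_n\}\subset(0,1)$ is *admissible* if $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Theorem 2** ([6], Theorems 5 and 6)**.** *If $\liminf\beta_n>0$ and the other parameters are admissible, then Algorithm 1 converges weakly to a point of $\Omega$, and Algorithm 2 converges strongly to $P_\Omega u$.*

Theorem 1 suggests that the hypothesis on $\beta_n$ in Theorem 2 is far from necessary. Our aim is to show that very little can be gained. For bounded $\{\beta_n\}$, the exact hypothesis is

$$\liminf_{n\to\infty}\,(\beta_n+\beta_{n+1}+\dots+\beta_{n+L-1})>0\quad\text{for some }L\ge1. \tag{C}$$

Sufficiency is a small modification of the proofs in [6]. The main result is the necessity of (C) for Algorithm 1.

The closest counterexamples known to us are those of Genel and Lindenstrauss [8], Güler [9] and Hundal [10]; see [11] for a recent one. They disprove strong convergence of sequences that do converge weakly, whereas here weak convergence itself fails. We borrow two ideas from that line of work: prescribing an orbit and extending the operator afterwards [8], and moving slowly along a cone over a spherical curve [10]. Thresholds for vanishing resolvent parameters in viscosity iterations, which are anchored, are studied in [12].

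## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. The following facts can be found in [13].

**Lemma 1.** *Every monotone subset of $H\times H$ is contained in the graph of a maximal monotone operator. If $B$ is maximal monotone, $v_n\in Bx_n$, $x_n\rightharpoonup x$ and $v_n\to0$, then $0\in Bx$. Moreover,*

$$\|J^B_{\beta'}x-J^B_\beta x\|\le|1-\beta'/\beta|\,\|x-J^B_\beta x\|.$$

**Lemma 2** (Opial; see [13])**.** *If $\lim\|x_n-x^*\|$ exists for every $x^*\in\Omega$ and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 3** ([14])**.** *Let $S_j,\zeta_j\ge0$, $a_j\in(0,1)$, $\sum a_j=\infty$ and $\varphi_j\to0$. Suppose that*

$$S_{j+1}\le(1-a_j)S_j+a_j\bar\delta_j,\qquad S_{j+1}\le S_j-\zeta_j+\varphi_j,$$

*and that $\limsup\bar\delta_j\le0$ along every subsequence on which $\zeta_j\to0$. Then $S_j\to0$.*

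Put $p_n=x_n-\gamma_nA^*r_n-\bar x_n$. By Equations (20) and (21) of [6], for $x^*\in\Omega$ and any $\gamma_n\ge0$,

$$\|\bar x_n-x^*\|^2\le\|x_n-x^*\|^2-2\gamma_n\|r_n\|^2+\gamma_n^2\|A^*r_n\|^2-\|p_n\|^2. \tag{3}$$

For the stepsize (2), with the convention $0/0=0$, this gives

$$\|\bar x_n-x^*\|^2\le\|x_n-x^*\|^2-E_n,\qquad E_n=\frac{\rho_n(4-\rho_n)\|r_n\|^4}{4(\|A^*r_n\|^2+\theta_n)}+\|p_n\|^2. \tag{4}$$

**Lemma 4.** *The following statements hold along any sequence of indices.*

(i) *If $\gamma_n$ is given by (2), $\{\theta_n\}$ is bounded and $E_n\to0$, then $r_n\to0$, $p_n\to0$ and $\bar x_n-x_n\to0$.*

(ii) *If $x_n\rightharpoonup x$, $\bar x_n-x_n\to0$, $r_n\to0$ and $(\|r_n\|+\|p_n\|)/\beta_n\to0$, then $x\in\Omega$.*

**Proof.** For (i), note that $\|A^*r_n\|\le\|A\|\|r_n\|$ and that $\gamma_n^2\|A^*r_n\|^2$ is at most a constant times $E_n$. For (ii), apply Lemma 1 to $p_n/\beta_n\in B_1\bar x_n$ and $r_n/\beta_n\in B_2(Ax_n-r_n)$. □

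Call an index $p$ *regular* if $\beta_n\le2\sum_{p\le l<n}\beta_l$ for all $n>p$.

**Lemma 5.** *Suppose that $\beta_n\le1$ for all $n$. For every $m$ there is a regular index $p\ge m$ with $\sum_{m\le l<p}\beta_l\le1$.*

**Proof.** Put $m_0=m$. If $m_j$ is not regular, choose $m_{j+1}>m_j$ with $\beta_{m_{j+1}}>2\sum_{m_j\le l<m_{j+1}}\beta_l$. The numbers $\beta_{m_j}$ at least double each time, so the process stops at a regular index $p$. The sum in question is at most $\frac12\sum_{j\ge1}\beta_{m_j}\le1$. □

## 3. Weak Convergence Result

**Theorem 3.** *Let $\{\beta_n\}\subset(0,\infty)$ be bounded, with $\sum\beta_n=\infty$, and suppose that (C) fails. Let $0<\rho_n<4$ with $\inf_n\rho_n(4-\rho_n)>0$, and let $0\le\theta_n=O(\beta_n^2n^{-3})$. Put*

$$H_1=L^2(\mathbb R),\qquad H_2=H_1\times\mathbb R,\qquad Ax=(x,0).$$

*Then there are maximal monotone operators $B_1,B_2$ with $0\in\Omega$, and a point $x_1$, for which Algorithm 1 does not converge weakly. One subsequence of $\{x_n\}$ converges weakly to $0$, and another converges strongly to a point outside $\Omega$.*

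Theorem 3 is proved in Section 4. It yields the following characterization.

**Theorem 4.** *For a bounded sequence $\{\beta_n\}\subset(0,\infty)$, the following are equivalent.*

(i) *Algorithm 1 converges weakly to a point of $\Omega$ for every SVIP with $\Omega\ne\emptyset$, every $x_1$ and all admissible $\{\rho_n\},\{\theta_n\}$.*

(ii) *Condition (C) holds.*

*The implication (ii) ⇒ (i) does not require boundedness.*

**Proof.** Assume (C). There is $b>0$ such that any $L$ consecutive indices include an $m$ with $\beta_m\ge b$. By (4), $\lim\|x_n-x^*\|$ exists for $x^*\in\Omega$, and $\sum E_n<\infty$. Lemma 4(i) gives $r_n\to0$, $p_n\to0$ and $x_{n+1}-x_n\to0$.

Let $x_{n_j}\rightharpoonup x$. Choose $m_j\in[n_j,n_j+L)$ with $\beta_{m_j}\ge b$. Then $x_{m_j}\rightharpoonup x$, so $x\in\Omega$ by Lemma 4(ii). Lemma 2 gives (i).

Now suppose that (C) fails. If $\sum\beta_n=\infty$, apply Theorem 3 with $\theta_n=\frac12\min\{1,\beta_n^2\}n^{-3}$. If $\sum\beta_n<\infty$, take $H_1=H_2=\mathbb R$, $A=B_1=I$, $B_2=0$ and $x_1=1$. Then $\Omega=\{0\}$, while $x_n\to\prod(1+\beta_l)^{-1}>0$. □

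For a convergent sequence $\{\beta_n\}$, condition (C) says that the limit is positive. For such sequences, the hypothesis in [6] is therefore necessary as well as sufficient.

## 4. Construction of the Counterexample

The iterates will travel along a curve that tends weakly to zero, losing almost none of their norm. The two operators take turns in driving them. Monotonicity allows an operator to become stronger along the path if it also pulls towards the origin. That pull costs little while the other operator is doing most of the driving.

The last coordinate of $H_2$ enters the numerator of (2) but not the denominator, so it controls which operator drives. It also makes the monotonicity inequality automatic for suitable pairs of steps with very different values of $\beta_n$. This lets us route the path through the same vector infinitely often.

Replacing $\beta_n$ by $\beta_n/t$ and $B_i$ by $tB_i$ leaves the iteration unchanged. We may therefore assume that $\beta_n\le1$.

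### 4.1. Two elementary moves

Fix an even function $\phi\in C_c^\infty(\mathbb R)$ that is nonincreasing on $[0,\infty)$, scaled in height and width so that $\|\phi\|=\|\phi'\|=1$. Put

$$\xi(s)=\phi(\cdot-s),\qquad k(t)=\langle\xi(s),\xi(s+t)\rangle .$$

The function $k=\phi*\phi$ is smooth, even and nonincreasing on $[0,\infty)$. It satisfies $k(t)=1-t^2/2+O(t^4)$ and $|k'(t)|\le|t|$. Fix $\ell\ge1$ with $k(t)=0$ for $|t|\ge\ell$. The vectors $\xi(s),\xi'(s)$ are orthonormal, and $\nu(s)=\xi(s)+\xi''(s)$ is orthogonal to both.

We use complex numbers as coordinates. For $z,\lambda\in\mathbb C$ and $s=\operatorname{Im}z$, define

$$\Xi(z)=e^{\operatorname{Re}z}\xi(s),\qquad F_\lambda(z)=e^{\operatorname{Re}z}\big(\operatorname{Re}\lambda\;\xi(s)+\operatorname{Im}\lambda\;\xi'(s)\big).$$

In this section, the positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\phi$ and $\inf\rho_n$.

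A *forward move* has data $(z,\lambda,\beta,h)$, where $|\operatorname{Re}z|\le1$, $\beta,h>0$, and the *size* $\sigma=(\beta+h)|\lambda|$ is at most $1/2$. With $\Gamma(t)=\Xi(z+\log(1-t\lambda))$, its vectors are

$$w=\frac{\Gamma(-\beta)-\Gamma(h-\beta)}{h},\qquad y=\Gamma(-\beta)-\beta w.$$

**Lemma 6.** *A forward move satisfies $\|w-F_\lambda(z)\|\le C|\lambda|\sigma$ and $\|y-\Xi(z)\|\le C\sigma^2$. For a second forward move, marked by tildes, and $d=\max\{|z-\tilde z|,\sigma,\tilde\sigma\}$,*

$$\big|\langle w,y-\tilde y\rangle-\langle F_\lambda(z),\Xi(z)-\Xi(\tilde z)\rangle\big|\le C|\lambda|(\sigma+\tilde\sigma)d^2 .$$

**Proof.** Write $F=F_\lambda(z)$ and $s=\operatorname{Im}z$. Differentiation gives

$$\Gamma'(0)=-F,\qquad \Gamma''(0)=e^{\operatorname{Re}z}(\operatorname{Im}\lambda)^2\nu(s),$$

and $\|\Gamma'''(t)\|\le C|\lambda|^3$ for $|t|\le\beta+h$. By Taylor's formula,

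$$w=F+a\,\nu(s)+O(|\lambda|\sigma^2),\qquad y=\Xi(z)+a'\nu(s)+O(\sigma^3),$$

with scalars $a=O(|\lambda|\sigma)$ and $a'=O(\sigma^2)$. This proves the first assertion.

Since $\langle F,\nu(s)\rangle=0$ and $\langle F,\nu(\tilde s)\rangle=O(|\lambda|d)$, we have

$$\langle F,y-\tilde y\rangle=\langle F,\Xi(z)-\Xi(\tilde z)\rangle+O(|\lambda|(\sigma+\tilde\sigma)d^2).$$

Also $\langle\nu(s),\xi(\tilde s)\rangle=O(d^2)$, so $\langle\nu(s),y-\tilde y\rangle=O(d^2)$. As $\|y-\tilde y\|=O(d)$, it follows that $\langle w-F,y-\tilde y\rangle=O(|\lambda|\sigma d^2)$. □

The next lemma defines the *backward move* from $z'$ with data $(\kappa,\beta)$.

**Lemma 7.** *Let $|\operatorname{Re}z'|\le1$, $\kappa\in\mathbb C$ and $\beta>0$, with $\beta|\kappa|$ sufficiently small. There is a point $z=z'-\beta\kappa+O(\beta^2|\kappa|^2)$ such that $v=(\Xi(z')-\Xi(z))/\beta$ satisfies $\langle v,\Xi(z)\rangle=e^{2\operatorname{Re}z}\operatorname{Re}\kappa$ and*

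$$|\langle v-F_\kappa(z),\Xi(z)-\Xi(\tilde z)\rangle|\le C\beta|\kappa|^2|z-\tilde z|^2\qquad\text{whenever }|\operatorname{Re}\tilde z|\le1 .$$

**Proof.** The smooth map $\Theta(\varrho+\mathrm it)=e^{\varrho}(k(t)-\mathrm ik'(t))$ satisfies $\Theta(\zeta)=1+\zeta+O(|\zeta|^2)$. By the inverse function theorem, there is a point $z$ of the stated form with $\Theta(z'-z)=1+\beta\kappa$.

Put $s=\operatorname{Im}z$. The components of $\Xi(z')$ along $\xi(s)$ and $\xi'(s)$ are the real and imaginary parts of $e^{\operatorname{Re}z}\Theta(z'-z)$. The remaining component has norm $O(|z'-z|^2)$. Thus $v-F_\kappa(z)$ is orthogonal to $\xi(s),\xi'(s)$ and has norm $O(\beta|\kappa|^2)$. Expanding $\xi(\operatorname{Im}\tilde z)$ to first order at $s$ completes the proof. □

### 4.2. The schedule

We fix a sufficiently large constant $\Lambda\ge\ell+1$, and then a sufficiently small $\mu_1>0$. The constants $c,C$ do not depend on either choice. Put $\mu_j=2^{1-j}\mu_1$.

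Replacing $B_i$ by $tB_i(\cdot/t)$, $x_1$ by $tx_1$ and $\theta_n$ by $t^2\theta_n$ multiplies all iterates by $t$. We may therefore assume that

$$\theta_n\le\mu_1^{12}\beta_n^2n^{-3}. \tag{5}$$

Put $L_j=\lceil\mu_j^{-5/2}\rceil$. We choose integer intervals $I_j=[N_j,N_j+L_j)$, called *runs*. Let $N_1$ be the least integer with $\sum_{n<N_1}\beta_n\ge\mu_1^{-9/2}$. Then $N_1\ge2^{36}$.

Since (C) fails, there are arbitrarily late blocks of any given length on which $\beta_n$ is arbitrarily small. Since $\sum\beta_n=\infty$, for $j\ge2$ we can choose $N_j\ge2^{36j}$ so that

$$\sum_{N_{j-1}+L_{j-1}<n<N_j}\beta_n\ge\mu_j^{-9/2}$$

and

$$\beta_n\le\mu_j^{16}\beta_m\qquad(n\in I_j,\ m\in I_1\cup\dots\cup I_{j-1}). \tag{6}$$

Put $P_0=1$. For $j\ge2$, let $P_{j-1}$ be the largest integer for which the left inequality below holds. Then $P_{j-1}>N_{j-1}+L_{j-1}$ for $j\ge2$, and for all $j\ge1$,

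$$\mu_j^{-9/2}\le\sum_{P_{j-1}\le n<N_j}\beta_n\le\mu_j^{-9/2}+1. \tag{7}$$

We shall define points $z_n\in\mathbb C$, starting from $z_1=0$, and write $s_n=\operatorname{Im}z_n$. Step $n$ uses complex coefficients $\kappa_n$ for $B_1$ and $\lambda_n$ for $B_2$, and a number $\psi_n\ge0$.

The indices are divided into consecutive cycles $j=1,2,\dots$, each consisting of eight stages. A stage occupies the indices $n_0\le n<n_1$, where $n_1$ is the first index after $n_0$ that satisfies its stopping rule. Within a stage of cycle $j$, put $\mu=\mu_j$ and $\tau_n=s_n-s_{n_0}$. Let $\chi$ equal $-1$ on $[0,\Lambda]$, equal $1$ on $[2\Lambda,\infty)$, and be affine on $[\Lambda,2\Lambda]$.

**Table 1.** The stages of cycle $j$.

| Stage | $\kappa_n$ | $\lambda_n$ | $\psi_n$ | Stopping rule |
|---|---|---|---|---|
| 1 | $\mu^4(\mu-\mathrm i)$ | $0$ | $0$ | $\tau_n\ge\Lambda$ and $n-1$ is regular |
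| 2 | $\mu^4(\mu-\mathrm i)$ | $\mu^6(1-\mathrm i\chi(\tau_n))$ | $0$ | $\tau_n\ge3\Lambda$ |
| 3 | $\mu^4(\mu-\mathrm i)$ | $\mu^6(\mu-\mathrm i)$ | $\mu\tau_n$ | $\tau_n\ge1$ |
| 4 | $\mu^4(\mu-\mathrm i)$ | $\mu^6(\mu-\mathrm i)$ | see (8) | $n=N_j$ |
| 5 | $0$ | $\mu^6(\mu-\mathrm i)$ | $\mu$ | $n=N_j+L_j$ |
| 6 | $0$ | $\eta_n(\mu-\mathrm i)$ | see (8) | $n=P_j$ |
| 7 | $\mu^4(1-\mathrm i\chi(\tau_n))$ | $\eta_n(\mu-\mathrm i)$ | $\mu$ | $\tau_n\ge3\Lambda$ |
| 8 | $\mu^4(\mu-\mathrm i)$ | $\eta_n(\mu-\mathrm i)$ | $\mu(1-\tau_n)$ | $\tau_n\ge1$ |

Stages 4 and 6 are waiting periods, in which $n_1$ is known in advance. There we take

$$\psi_n=\mu\big(1+\mu^2\min\{n-n_0,\;n_1-n\}\big)^{-2/3}. \tag{8}$$

In Stages 6–8, put

$$\eta_n=\mu^4\min\{\psi_m^2:\ m\le n,\ m\text{ in Stage 6 of this cycle}\}.$$

Put $\eta_n=0$ in Stage 1 and $\eta_n=\mu^6$ in Stages 2–5. Then $\eta_n\le|\lambda_n|\le\sqrt2\,\eta_n$ for all $n$. Finally, let

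$$q_n=\sqrt{\eta_n}\,\psi_n .$$

We call Stage 2 the *warm-up* of $\lambda_n$ and Stage 7 the *warm-up* of $\kappa_n$.

In Stages 2–8 of cycle $j$ we have $\eta_n\ge\mu_j^6n^{-4/3}$ and $n\ge2^{36(j-1)}$. Hence (5) gives

$$\theta_n\le\beta_n^2\eta_n^2\qquad\text{whenever }\lambda_n\ne0. \tag{9}$$

### 4.3. The sequence

Suppose that $z_n$ has been defined and $-1/2\le\operatorname{Re}z_n\le0$. Put

$$\hat z_n=z_n-\log(1+\beta_n\lambda_n).$$

Then $-1\le\operatorname{Re}\hat z_n\le0$. Let $w_n,y_n$ and $\sigma_n$ be the vectors and the size of the forward move $(\hat z_n,\lambda_n,\beta_n,h_n)$. Here $h_n=\beta_n$ if $\lambda_n=0$. Otherwise, we choose $h_n$ so that

$$h_n=\frac{\rho_n}{2}\cdot\frac{\beta_n^2\|w_n\|^2}{\beta_n^2\|w_n\|^2+\theta_n}\Big(\beta_n+\frac{q_n^2}{\|w_n\|^2}\Big). \tag{10}$$

To see that this is possible, regard $w_n$ as a continuous function of $h_n$. For moves of small size, Lemma 6 gives $\eta_n/4\le\|w_n\|\le2\eta_n$. By (9), the right side of (10) then lies in

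$$\big[c(\beta_n+\psi_n^2/\eta_n),\ 32(\beta_n+\psi_n^2/\eta_n)\big].$$

Every $h_n$ in this interval gives a move of size $O(\mu^2)$. Thus the right side maps the interval continuously into itself and has a fixed point. In all cases,

$$\sigma_n\asymp h_n\eta_n\asymp\beta_n\eta_n+\psi_n^2. \tag{11}$$

Put $z_n'=\hat z_n+\log(1-(h_n-\beta_n)\lambda_n)$. Let $z_{n+1}$ and $v_n$ be given by the backward move from $z'_n$ with data $(\kappa_n,\beta_n)$. With $X_n=\Xi(z_n)$, we obtain

$$y_n+\beta_nw_n=X_n,\qquad X_{n+1}+\beta_nv_n=X_n-h_nw_n. \tag{12}$$

**Lemma 8.** *The construction is well defined for all $n$, every stage is finite, and $-1/2\le\operatorname{Re}z_n\le0$. Let $\Delta_n=s_{n+1}-s_n$. For $n$ in cycle $j$ and $\mu=\mu_j$, the following hold.*

(a) *$\Delta_n\asymp\psi_n^2+\beta_n|\kappa_n|$ and $0<\Delta_n\le C\mu^2$. Moreover, $\frac12\mu\Delta_n\le\operatorname{Re}(z_n-z_{n+1})\le2\mu\Delta_n$.*

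(b) *$\beta_n|\lambda_n|\le C\mu^2\Delta_n$ and $\sigma_n\le C\Delta_n$.*

(c) *$|\psi_{n+1}-\psi_n|\le C\mu\Delta_n$ and $|q_{n+1}-q_n|\le C\mu\sqrt{\eta_n}\,\Delta_n$.*

(d) *$s_{N_j+L_j}-s_{N_j}\asymp\mu^{-1/2}$.*

**Proof.** We argue by induction, applying the estimates to the steps already constructed.

Put $D_n=\psi_n^2+\beta_n|\kappa_n|$, so that $0<D_n\le C\mu^2$. If $\kappa_n\ne0$, then $|\lambda_n|\le2\mu^2|\kappa_n|$. If $\kappa_n=0$, then $\eta_n\le\mu^4\psi_n^2$. Hence $\beta_n|\lambda_n|\le C\mu^2D_n$, and (11) gives $\sigma_n\le CD_n$. Therefore

$$z_{n+1}-z_n=-h_n\lambda_n-\beta_n\kappa_n+O(\mu^2D_n).$$

A coefficient in its warm-up contributes $O(\mu^2D_n)$ to the right side. By (11), the other coefficients together contribute $D_n'(\mathrm i-\mu)$ with $D_n'\asymp D_n$. Thus

$$z_{n+1}-z_n=D_n'\big(\mathrm i-\mu+O(\mu^2)\big).$$

This proves (a) and (b). Statement (d) follows from (a) and the choice of $L_j$.

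Stages 7 and 8 of cycle $j-1$ (absent if $j=1$) and Stages 1–3 of cycle $j$ together increase $s_n$ by at most $10\Lambda$. Here Lemma 5 shows that waiting for a regular index adds only $O(\mu^4)$. In these stages $\Delta_n\ge c\mu_j^4\beta_n$. If they contained all indices in $[P_{j-1},N_j)$, then (7) would give $c\mu_j^{-1/2}\le10\Lambda$, which is false for small $\mu_1$. So Stage 4 begins before $N_j$, as the schedule requires.

By (8), $\sum\psi_n^2\le8$ over each of Stages 4 and 6. Together with (7) and (d), this shows that cycle $j$ increases $s_n$ by at most $C\mu_j^{-1/2}$. By (a), it decreases $\operatorname{Re}z_n$ by at most $C\mu_j^{1/2}$. The total decrease is at most $C\mu_1^{1/2}<1/2$, which closes the induction.

The first estimate in (c) follows directly from Table 1 outside Stages 4 and 6, including at the last index of each stage. In those two stages, (8) gives $|\psi_{n+1}-\psi_n|\le C\mu\psi_n^2\le C\mu\Delta_n$.

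The second estimate follows from the first if $\eta_{n+1}=\eta_n$ or $\psi_{n+1}=0$. Otherwise we are in Stage 6, with $\mu^2\psi_{n+1}=\sqrt{\eta_{n+1}}<\sqrt{\eta_n}\le\mu^2\psi_n$. Then

$$\psi_{n+1}(\sqrt{\eta_n}-\sqrt{\eta_{n+1}})\le\sqrt{\eta_{n+1}}\,(\psi_n-\psi_{n+1}),$$

so $|q_{n+1}-q_n|\le2\sqrt{\eta_n}\,|\psi_{n+1}-\psi_n|$. □

We call $X_n,X_{n+1},y_n,w_n,v_n$ the *vectors of step $n$*. Each is a linear combination of vectors $\xi(s)$ with $|s-s_n|\le1/2$. Consequently,

$$\text{the vectors of step }m\text{ are orthogonal to those of step }n\text{ if }|s_n-s_m|\ge\ell+1. \tag{13}$$

### 4.4. Monotonicity

**Lemma 9.** *For all $m,n$,*

$$\langle v_n,X_{n+1}\rangle\ge0,\qquad \langle w_n,y_n\rangle\ge q_n^2, \tag{14}$$

$$\langle v_n-v_m,X_{n+1}-X_{m+1}\rangle\ge0,\qquad \langle w_n-w_m,y_n-y_m\rangle\ge(q_n-q_m)^2. \tag{15}$$

**Proof.** Lemma 7 gives the first inequality in (14). By Lemma 6,

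$$\langle w_n,y_n\rangle\ge e^{-2}\mu\eta_n-C\mu^2\eta_n\ge\mu^2\eta_n\ge q_n^2.$$

For (15), let $m<n$ and $S=s_n-s_m$. If $S\ge\ell+1$, then (15) follows from (13) and (14). Assume therefore that $S<\ell+1\le\Lambda$. The indices $m,n$ lie in the same cycle or in consecutive cycles. Let $\mu$ be the parameter of the cycle containing $m$.

*Step 1: Relative positions.* We treat both kinds of move together. For $l\in\{m,n\}$, put

$$(b_l,\ M_l-\mathrm ia_l)=\begin{cases}(\hat z_l,\ \lambda_l)&\text{for forward moves},\\ (z_{l+1},\ \kappa_l)&\text{for backward moves},\end{cases}$$

with $M_l,a_l$ real. Write $b_n-b_m=-\varrho+\mathrm it$ and $d=|b_n-b_m|$. Then $|t|\le\ell+2$.

For backward moves, Lemma 8(a) gives

$$t>0,\qquad 0\le\varrho\le C\mu t. \tag{16}$$

For forward moves, write $b_n-b_m=(z_n-\hat z_m)+(\hat z_n-z_n)$. By Lemma 8(a),(b),

$$z_n-\hat z_m=-\varrho'+\mathrm it',\qquad 0\le\varrho'\le3\mu S,\qquad S/2\le t'\le2S. \tag{17}$$

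The other summand is

$$-\log(1+\beta_n\lambda_n)=-\beta_n\lambda_n(1+O(\mu^6)).$$

Its real part is nonpositive, and its imaginary part has the sign of $a_n$. Hence $\varrho\ge0$, and $t>0$ whenever $a_n\ge0$.

Since $M_n\ge0$ and $a_n\ge-M_n$, the second summand is either zero or makes an angle of at most $5\pi/6$ with the first. It follows that

$$d\asymp S+\beta_n|\lambda_n|. \tag{18}$$

Lemma 8 gives $\sigma_m\le CS$ and $\psi_n^2\le C\Delta_{n-1}\le CS$. By (11) and (18),

$$\sigma_m+\sigma_n\le Cd. \tag{19}$$

*Step 2: The main term.* Let

$$G=\big\langle F_{M_n-\mathrm ia_n}(b_n)-F_{M_m-\mathrm ia_m}(b_m),\ \Xi(b_n)-\Xi(b_m)\big\rangle,$$

and put $Q=\cosh\varrho-k(t)$. Then $Q\ge cd^2$. Expanding the inner product gives

$$e^{-\operatorname{Re}(b_m+b_n)}G=(M_m+M_n)Q+(M_m-M_n)\sinh\varrho+(a_n-a_m)k'(t). \tag{20}$$

We claim that the right side is at least $\frac12(M_m+M_n)Q$. There are three cases.

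*Case 1: The coefficient at $n$ is not in a warm-up.* From the last third of one warm-up until the start of the next, both $M_l$ and $a_l$ are nonnegative and nonincreasing. The same holds before the first warm-up. Since $S<\Lambda$, we get $M_n\le M_m$ and $0\le a_n\le a_m$. Also $\varrho\ge0$ and $t>0$. The last two terms of (20) are therefore nonnegative.

*Case 2: Both indices lie in the same warm-up.* Here $M_m=M_n=M$ and $|a_n-a_m|\le2MS/\Lambda$. We have $S\le Cd$. For forward moves this follows from (18). For backward moves it holds because $\Delta_l\asymp\mu^2$ throughout Stage 7. Hence

$$|(a_n-a_m)k'(t)|\le CMd^2/\Lambda\le MQ,$$

provided $\Lambda$ is large enough. This requirement fixes $\Lambda$.

*Case 3: The index $n$ lies in a warm-up that starts at $n_0>m$.* Then $a_n=-M_n$. Before each warm-up, the coefficient vanishes while $s$ increases by at least $\Lambda$, so $M_m=a_m=0$. The right side of (20) equals

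$$M_n\big(Q-\sinh\varrho-k'(t)\big).$$

In this case (16) holds for forward moves too. Indeed, $n_0-1$ is regular, so

$$S\ge c\mu^4\sum_{n_0-1\le l<n}\beta_l\ge c\mu^4\beta_n/2 .$$

Thus $\beta_n|\lambda_n|\le C\mu^2S$, and (17) yields (16).

Choose $t_0>0$ with $-k'(t)\ge t/2$ on $[0,t_0]$. If $t\le t_0$, then $\sinh\varrho\le C\mu t\le-k'(t)$. If $t>t_0$, then $\sinh\varrho\le C\mu\le Q/2$. The claim follows.

*Step 3: The error terms.* Every coefficient in Table 1 has real part at least $c\mu$ times its modulus. For backward moves, Step 2 and Lemma 7 give

$$\langle v_n-v_m,X_{n+1}-X_{m+1}\rangle\ge(c\mu-C\mu^4)(|\kappa_m|+|\kappa_n|)d^2\ge0.$$

For forward moves, Step 2, Lemma 6, (18) and (19) give

$$\langle w_n-w_m,y_n-y_m\rangle\ge(c\mu-C\mu^2)(|\lambda_m|+|\lambda_n|)d^2\ge c\mu(\eta_m+\eta_n)S^2 .$$

The sequence $\eta_l$ increases only between Stages 1 and 2, each of which increases $s$ by at least $\Lambda$. Therefore $\eta_l\le\eta_m+\eta_n$ for $m\le l\le n$. Summing Lemma 8(c), we obtain

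$$(q_n-q_m)^2\le C\mu^2(\eta_m+\eta_n)S^2 .$$

For small $\mu_1$, this proves (15). □

### 4.5. Proof of Theorem 3

By Lemma 8(a),(d), we can choose $m_j\in I_j$ with

$$s_{N_j}+\ell+1\le s_{m_j}\le s_{N_j+L_j}-\ell-1.$$

Put $e_j=\xi(s_{m_j})$ for $j\ge1$, and $e_0=\xi(-\ell-1)$. These vectors are orthonormal. The vectors of step $n$ are orthogonal to $e_0$, and they are orthogonal to $e_j$ unless $n\in I_j$.

On the linear span of the vectors of all steps, define

$$Ux=x+\sum_{j\ge1}\langle x,e_j\rangle(e_0-e_j).$$

The sum is finite, and

$$\langle Ux,Uy\rangle=\langle x,y\rangle+\sum_{j\ne l}\langle x,e_j\rangle\langle y,e_l\rangle.$$

Thus $U$ preserves all inner products among the vectors of steps $m$ and $n$, unless $m$ and $n$ lie in two different runs. In particular, it preserves inner products within each step. Put

$$x_n=UX_n,\qquad Y_n=\big(Uy_n,\,-\sqrt{\beta_n}\,q_n\big),\qquad W_n=\big(Uw_n,\ q_n/\sqrt{\beta_n}\big),$$

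$$\mathcal G_1=\{(0,0)\}\cup\{(x_{n+1},Uv_n):n\ge1\},\qquad \mathcal G_2=\{(0,0)\}\cup\{(Y_n,W_n):n\ge1\}.$$

The set $\mathcal G_1$ is monotone by Lemma 9, because $v_n=0$ on every run.

For $\mathcal G_2$, inequality (14) gives $\langle W_n,Y_n\rangle\ge0$. Moreover,

$$\begin{aligned}\langle W_n-W_m,Y_n-Y_m\rangle={}&\langle Uw_n-Uw_m,Uy_n-Uy_m\rangle-q_m^2-q_n^2\\&+q_mq_n\Big(\sqrt{\beta_m/\beta_n}+\sqrt{\beta_n/\beta_m}\Big).\end{aligned} \tag{21}$$

The last term is at least $2q_mq_n$. So (15) shows that (21) is nonnegative unless $m,n$ lie in different runs.

Suppose then that $m\in I_l$ and $n\in I_j$ with $l<j$. We have $q_m=\mu_l^4\ge\mu_j^4=q_n$, so (6) shows that the last term of (21) is at least $1$. By (14), the other terms have sum at least

$$-\|w_m\|\|y_n\|-\|w_n\|\|y_m\|\ge-C\mu_1^6>-1.$$

Hence $\mathcal G_2$ is monotone.

Let $B_1,B_2$ be maximal monotone extensions of $\mathcal G_1,\mathcal G_2$. Then $0\in\Omega$. By (12), $Y_n+\beta_nW_n=Ax_n$, and so

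$$r_n=\beta_nW_n,\qquad A^*r_n=\beta_nUw_n,\qquad \|r_n\|^2=\beta_n^2\|w_n\|^2+\beta_nq_n^2 .$$

If $\lambda_n\ne0$, comparison of (2) with (10) gives $\gamma_n\beta_n=h_n$. If $\lambda_n=0$, then $w_n=0$. In both cases $\gamma_nA^*r_n=h_nUw_n$. The second identity in (12) now gives

$$x_{n+1}=J^{B_1}_{\beta_n}(x_n-\gamma_nA^*r_n).$$

Thus $\{x_n\}$ is generated by Algorithm 1.

The numbers $e^{\operatorname{Re}z_n}$ decrease to some $R\ge e^{-1/2}$. Therefore

$$x_{m_j}=e^{\operatorname{Re}z_{m_j}}e_0\to Re_0\ne0.$$

On the other hand, the vectors $x_{N_j-1}=X_{N_j-1}$ are bounded and pairwise orthogonal, so they converge weakly to $0$. If $Re_0$ belonged to $\Omega$, then (4) would force the whole sequence to converge to $Re_0$. Hence $Re_0\notin\Omega$. □

## 5. Strong Convergence Result

The same condition governs Algorithm 2. Its necessity is elementary, because the anchoring sequence can be adapted to $\{\beta_n\}$.

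**Theorem 5.** *Let $\{\beta_n\}\subset(0,\infty)$. Algorithm 2 converges strongly to $P_\Omega u$ for every SVIP with $\Omega\neq\emptyset$, all $x_1,u$ and all admissible $\{\alpha_n\},\{\rho_n\},\{\theta_n\}$ if and only if (C) holds.*

**Proof.** Assume (C), and put $x^*=P_\Omega u$ and $\delta_n=2\langle u-x^*,x_{n+1}-x^*\rangle$. As in [6], inequality (4) shows that $\{x_n\}$ is bounded and

$$\|x_{n+1}-x^*\|^2\le(1-\alpha_n)\big(\|x_n-x^*\|^2-E_n\big)+\alpha_n\delta_n .$$

Iterate this over the block $K_j=[jL,(j+1)L)$. The two inequalities of Lemma 3 hold with $S_j=\|x_{jL}-x^*\|^2$ and

$$a_j=1-\prod_{n\in K_j}(1-\alpha_n),\quad \bar\delta_j=\max_{n\in K_j}\delta_n,\quad \zeta_j=\sum_{n\in K_j}(1-\alpha_n)E_n,\quad \varphi_j=\sum_{n\in K_j}\alpha_n|\delta_n|.$$

Here $\sum a_j=\infty$ and $\varphi_j\to0$.

Suppose that $\zeta_j\to0$ along a subsequence. By Lemma 4(i), the diameter of $\{x_{jL},\dots,x_{(j+1)L}\}$ tends to zero along it. Each block contains an index at which $\beta_n$ exceeds a fixed positive number. By Lemma 4(ii), all weak cluster points of these blocks lie in $\Omega$. The characterization of $P_\Omega u$ gives $\limsup\bar\delta_j\le0$ along the subsequence. Lemma 3 yields $S_j\to0$, and hence $x_n\to x^*$.

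If (C) fails, choose disjoint blocks $K_j'$ of $j+1$ consecutive indices with $\sum_{n\in K_j'}\beta_n\le1$. Put $\alpha_n=1/(j+1)$ on $K'_j$, and $\alpha_n=1/(n+1)$ elsewhere. Take $H_1=H_2=\mathbb R$, $A=B_1=I$, $B_2=0$ and $x_1=u=1$. Then

$$x_{n+1}=\alpha_n+\frac{1-\alpha_n}{1+\beta_n}\,x_n .$$

The first iterate after $K_j'$ is at least $(1-\frac1{j+1})^je^{-1}\ge e^{-2}$, whereas $\Omega=\{0\}$. □

## 6. Comparisons and Examples

Two short arguments show the roles of infinite dimension and of the stepsize (2) in Theorem 3.

**Proposition 1.** *Suppose that $\{\beta_n\}$ is bounded, $\sum\beta_n^2=\infty$ and $0\le\theta_n=O(\beta_n^2)$. If $\dim H_1<\infty$, then Algorithm 1 converges to a point of $\Omega$.*

**Proof.** Suppose that $\|r_n\|+\|p_n\|\ge\delta\beta_n$ for some $\delta>0$ and all large $n$. Then $E_n\ge c\beta_n^2$ for some $c>0$ and all large $n$, which contradicts $\sum E_n<\infty$. Lemma 4 therefore gives a cluster point in $\Omega$. By (4), the whole sequence converges to it. □

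**Proposition 2.** *Let $\beta_n=n^{-b}$ with $0<b\le1/4$, and let $\gamma_n=\gamma\in(0,2/\|A\|^2)$ be constant. In arbitrary Hilbert spaces, the sequence $x_{n+1}=\bar x_n$ converges weakly to a point of $\Omega$.*

**Proof.** By (3), the sequence $\varepsilon_n=\|r_n\|+\|p_n\|$ is square summable. Also $d_n=\|x_{n+1}-x_n\|\le C\varepsilon_n$, where $C$ now depends on $\gamma$ and $A$.

Let $T_n$ be the nonexpansive map used at step $n$. Lemma 1 gives $\|T_{n+1}x_n-T_nx_n\|\le C\varepsilon_n/n$, so $d_{n+1}\le d_n+C\varepsilon_n/n$. Summing from $m$ to $n-1$ and averaging over $n/2\le m\le n$, we get

$$d_n\le\frac Cn\sum_{n/2\le l\le n}\varepsilon_l=o(n^{-1/2}).$$

Let $m(n)$ minimize $\varepsilon_m$ over $n\le m\le n+\sqrt n$. Then $\varepsilon_{m(n)}=o(n^{-1/4})=o(\beta_{m(n)})$ and $x_{m(n)}-x_n\to0$. By Lemma 4(ii), every weak cluster point lies in $\Omega$. Lemma 2 completes the proof. □

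In the following examples we take $\rho_n=3$ and $\theta_n=n^{-5}$, the values used for Algorithm 1 in the signal recovery experiments of [6].

**Example 1.** Let $\beta_n=n^{-b}$ with $0<b\le1/4$. By Theorem 3, there is an SVIP on which Algorithm 1 does not converge weakly. With the same $\beta_n$, the fixed stepsize of Byrne et al. gives weak convergence on every consistent SVIP, and Algorithm 1 converges on every consistent SVIP in finite dimensions.

**Example 2.** Let $\beta_n=1/n$ if $2^j\le n<2^j+j$ for some $j\ge1$, and let $\beta_n=1$ otherwise. The exceptional indices have density zero, and the exceptional terms have a finite sum. Nevertheless, (C) fails, and Theorem 3 gives an SVIP on which Algorithm 1 does not converge weakly.

## 7. Conclusions

For bounded resolvent parameters, the hypothesis $\liminf\beta_n>0$ in the weak convergence theorem of [6] can be replaced by (C) and by nothing weaker. The failure is not caused by the safeguard, since it also occurs for $\theta_n=0$. Condition (C) is also exact for the strong convergence theorem of [6] when all admissible anchoring sequences are allowed. We have not determined the exact condition for Algorithm 1 when $\{\beta_n\}$ is unbounded, or when one prescribed safeguard that is not $O(\beta_n^2n^{-3})$ is used.
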